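Claude

*Autonomous unpublished manuscript*

Research Article

# The Cost of Passing the Error Level of Inexact Level Bundle Methods for Nonsmooth Nonconvex Functions

Suppose that the values of a nonconvex function are known up to $\eta$ and that its computed cutting planes overshoot it by at most $\beta$. The gap test of Shen, Li, and Pang then certifies global accuracy $b=\eta+\beta$, plus a tolerance. We bound the number of oracle calls needed for an accuracy $\varepsilon\le b$. The objective is $L$-Lipschitz on $\mathbb R^n$ with a minimizer of norm at most $R$, the oracle satisfies a semismoothness condition, $n\ge7$, and $LR\ge2(n+1)^3b$. The randomized complexity is $(1+b/\varepsilon)^n$ up to a factor polynomial in $LR/\varepsilon$, so its base jumps from $1$ to $2$ at $\varepsilon=b$. No deterministic method succeeds if $\varepsilon\le2\eta$. Otherwise, up to factors polynomial in $LR/(\varepsilon-2\eta)$, the deterministic complexity lies between $\kappa^n$ and $(1+\kappa^2)^{n/2}$, where $\kappa=(\varepsilon+b)/(\varepsilon-2\eta)$. The lower bounds use piecewise affine functions and exact subgradients.

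## 1. Introduction

For convex problems, a bundle method with inexact linearizations reaches an accuracy equal to the sum of the oracle errors [1]. General transfer results for inexact first-order data appear in [2]. Shen, Li, and Pang [3] add a level constraint and inexact data to the nonconvex method of [4]. They assume value errors of at most $\eta$ and a cutting plane model that exceeds the objective by at most $\beta$. When their gap test stops the method, the current point is globally optimal up to $\eta+\beta$ and the stopping tolerance. We ask whether any method can do better under these hypotheses, and at what cost.

Exhaustive search over a Lipschitz function takes about $(LR/\varepsilon)^n$ exact values [5]. The functions considered here are uniformly close to convex functions. For such functions, Belloni et al. [6] give an annealing method that is polynomial when the distance $\Delta$ from convexity is $O(\varepsilon/n)$. Their mixing estimate grows exponentially in $n\Delta/\varepsilon$. Superpolynomial lower bounds for approximately convex functions are proved in [7, 8]. Those bounds concern oracles that return only values, and they do not identify the base of the exponential.

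Deterministic methods are also known to be weak at finding Goldstein stationary points of general Lipschitz functions [9], and exponential lower bounds were obtained recently [10, 11]. These results have a different goal and impose no bound on the overshoot.

Put $b=\eta+\beta$ and
$$\kappa_\sigma=\frac{\varepsilon+b}{\varepsilon-2\sigma}\qquad(0\le\sigma<\varepsilon/2).\tag{1}$$
Every accuracy $\varepsilon>b$ has a polynomial cost that is independent of the dimension. For $\varepsilon\le b$, under hypotheses (H1)–(H4) and the size conditions (2) below, we prove the following, up to polynomial factors.

- The randomized complexity is $\kappa_0^n$.
- The deterministic complexity is infinite for $\varepsilon\le2\eta$. Otherwise it lies between $\kappa_\eta^n$ and $(1+\kappa_\eta^2)^{n/2}$. These two bases differ by less than $1/4$, but we do not close the gap.

Section 2 fixes the model and develops the geometric tools. Section 3 presents a randomized and a deterministic algorithm. Section 4 analyzes them and proves the lower bounds, and Section 5 draws conclusions.

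## 2. The Model and Its Geometry

We minimize $f$ over $\mathbb R^n$ and write $f^{\inf}$ for the optimal value. Let $B(y,r)$ be the closed Euclidean ball, let $Q=B(0,R)$, and let $\eta,\beta\ge0$. An *instance* is a function $f$ together with a fixed oracle $x\mapsto(f_x,g_x)$ such that:

(H1) $f$ is $L$-Lipschitz and has a global minimizer $x^*\in Q$.

(H2) $|f_x-f(x)|\le\eta$, and $g_x\in\operatorname{conv}\bigcup_{\|y-x\|\le\rho_x}\partial f(y)$ for some unknown $\rho_x\ge0$. Here $\partial$ is the Clarke subdifferential.

(H3) $f_x+\langle g_x,y-x\rangle\le f(y)+\beta$ for all $x,y$.

(H4) For all $x,d$, the derivative $f'(x;d)$ exists and equals $\lim_{t\downarrow0}\langle g_{x+td},d\rangle$.

Hypothesis (H2) is the oracle of [3]. Hypothesis (H3) is the overshoot assumption of [3], imposed at every possible query, and (H4) is its assumption (A2) for the returned subgradients. Our hard instances also meet the compactness and positivity assumptions of [3]; see Remark 11.

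An *$\varepsilon$-solution* is a point with $f(x)<f^{\inf}+\varepsilon$. A method knows $n,L,R,\eta,\beta,\varepsilon$ and may query anywhere. Only oracle calls are counted. Let $N_{\rm det}$ be the least number of calls with which a deterministic method returns an $\varepsilon$-solution on every instance. Define $N_{\rm ran}$ likewise for randomized methods with success probability at least $2/3$.

The case $\varepsilon>b$ is classical. Run $N$ subgradient steps from $0$ with stepsize $R/(L\sqrt N)$. Then $\sum_k\langle g_{x_k},x_k-x^*\rangle\le LR\sqrt N$. By (H2) and (H3), the iterate with the least reported value has error at most $b+LR/\sqrt N$.

From now on we assume
$$n\ge7,\qquad 0<\varepsilon\le b,\qquad LR\ge2(n+1)^3b.\tag{2}$$
The letter $C$ denotes absolute constants.

**Lemma 1.** *For every instance and all $x,y$, let $\varphi(s)=f((1-s)x+sy)$.*

(i) *$\varphi'(s)=\langle g_{(1-s)x+sy},y-x\rangle$ for almost every $s$.*

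(ii) *If $y\in\operatorname{conv}\{f\le t\}$, then $\varphi(s)\le(1-s)f(x)+s(t+b)$ for $0\le s\le1$.*

*Proof.* (i) Call the inner product $a(s)$. By (H4), it has the right limit $a(s+)=\varphi'_+(s)$ everywhere. Fix $k\ge1$. Immediately to the right of any point there is an open interval on which $|a(s)-a(s+)|\le1/k$. The set where this inequality fails is therefore countable. Hence $a=\varphi'_+$ outside a countable set.

(ii) By (H3), each linearization is at most $t+\beta$ on $\{f\le t\}$, and so also at $y$. With (H2) and (i), this gives $\varphi(s)+(1-s)\varphi'(s)\le t+b$ almost everywhere. Thus $(\varphi(s)-t-b)/(1-s)$ is nonincreasing on $[0,1)$. Compare with $s=0$, and use continuity at $s=1$. □

The next lemma hides a small copy of a simplex inside the simplex, so that no point is much more likely to be covered than the average point. It is a converse, for simplices, to the volume bound for coverings [12]. The random variables come from the self-decomposability of the exponential law [13]. Let $m=n+1$ and $\Sigma=\{z\in\mathbb R^m: z\ge0,\ \sum_jz_j=1\}$.

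**Lemma 2.** *For every $s\in(0,1)$ and every index $i$, there is a random $z\in\Sigma$ with $z_i\ge3/m$ and $\min_jz_j\ge m^{-2}$ such that*
$$\Pr\{\lambda\ge(1-s)z\}\le5000\sqrt m\,s^n\quad\text{whenever }\textstyle\sum_j\lambda_j=1.\tag{3}$$

*Proof.* We first ignore the lower bounds on the coordinates. Let $\xi_j$ be $m$ independent variables, each equal to $0$ with probability $s$ and standard exponential otherwise. For $x\ge0$,
$$\mathbb E\big[e^{\xi_j/s};\ \xi_j\le x\big]=s+(1-s)\int_0^xe^{(1/s-1)u}\,du=s\,e^{x(1-s)/s}.\tag{4}$$

The sum $Z=\sum_j\xi_j$ has variance at most $m$. It therefore lies within $2\sqrt m$ of its mean with probability at least $3/4$. The nonnegative part of this range is covered by at most $5\sqrt m/s$ intervals of length $s$. So for some $a>0$, the event $Z\in[a-s,a]$ has probability at least $3s/(20\sqrt m)$. Condition on this event and set
$$z'_j=\frac{\xi_j+(a-Z)/m}{a}.$$

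If $\lambda\ge(1-s)z'$, then $\lambda\ge0$ and $\xi_j\le a\lambda_j/(1-s)$ for all $j$. By (4) and Markov's inequality, the unconditional probability that this holds together with $Z\ge a-s$ is at most
$$e^{-(a-s)/s}\prod_j s\,e^{a\lambda_j/s}=e\,s^m.$$
Hence $z'\in\Sigma$ satisfies (3) with the constant $19$.

Now let $u=(3/m)e_i+m^{-2}(1,\dots,1)$ and $\vartheta=1-4(1-s)/m>s$. Take $z'$ for the parameter $s/\vartheta$, and put $z=(1-4/m)z'+u$. The event in (3) is
$$\frac{\lambda-(1-s)u}{\vartheta}\ge\Big(1-\frac s\vartheta\Big)z'.$$
The coordinates on the left sum to $1$. Since $\vartheta^{-n}\le(1-4/m)^{-m}\le256$, the bound follows. □

The deterministic algorithm needs two more lemmas. The first concerns Werner's illumination bodies [14]. Its proof is the symmetrization argument of Macbeath [15], and we claim no novelty for it.

**Lemma 3.** *Let $\kappa\ge1$ and $\chi=\sqrt{1+\kappa^2}$. Let $K$ be a convex body and let $A$ be measurable, with $\operatorname{vol}A>(\chi/\kappa)^n\operatorname{vol}K$. Then some $y\in A$ satisfies*
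$$\operatorname{vol}\operatorname{conv}(K\cup\{y\})\ge(1+\omega)\operatorname{vol}K,\qquad\omega=\frac{\chi^{-n}}{10n^2\kappa^2}.\tag{5}$$

*Proof.* Put $q=\chi/\kappa$. Adding a point of norm $q$ to the unit ball adds cones over the visible part of the sphere. The relative gain in volume is therefore $\omega_q=\mathbb E(qu_1-1)_+$, where $u$ is uniform on the sphere.

Define an acute angle $\phi$ by $\sin^2\phi=(1-1/n)\chi^{-2}$. Then
$$q\cos\phi=\sqrt{1+1/(n\kappa^2)}\ge1+1/(3n\kappa^2).$$
The cap $\{u_1\ge\cos\phi\}$ has at least the area of its base, so its probability is at least $\sin^{n-1}\phi/(2n)$. It follows that $\omega_q\ge\omega$.

Fix $v=(1+\omega_q)\operatorname{vol}K$. For a convex body $K'$, let
$$I(K')=\{y:\operatorname{vol}\operatorname{conv}(K'\cup\{y\})\le v\}.$$
It suffices to show that $\operatorname{vol}I(K)\le q^n\operatorname{vol}K$.

Let $K^*$ be the Steiner symmetral of $K$ in the last coordinate. Suppose $(z,u_1),(z,u_2)\in I(K)$, and put $K_i=\operatorname{conv}(K\cup\{(z,u_i)\})$. The set
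$$\{(z',(a_1-a_2)/2):(z',a_1)\in K_1,\ (z',a_2)\in K_2\}$$
is convex and contains both $K^*$ and $(z,(u_1-u_2)/2)$. Each of its vertical fibers has the mean length of the corresponding fibers of $K_1$ and $K_2$. Its volume is thus at most $v$.

So each fiber of $I(K^*)$ contains half the difference set of the corresponding fiber of $I(K)$. By the one-dimensional Brunn–Minkowski inequality, $\operatorname{vol}I(K)\le\operatorname{vol}I(K^*)$.

A suitable sequence of symmetrizations converges to the ball $B$ with the volume of $K$. Its terms eventually contain any smaller concentric ball $B'$, so $\operatorname{vol}I(K)\le\operatorname{vol}I(B')$. As $B'$ increases to $B$, the ball $I(B')$ decreases to $I(B)$, whose volume is $q^n\operatorname{vol}K$. □

For a nonempty finite set $X\subset Q$, a convex body $P\subset Q$, and numbers $r>0$ and $0<p\le1/6$, define
$$X(y,s)=\Big\{x\in X:\operatorname{dist}\Big(\frac{y-(1-s)x}{s},P\Big)\le r\Big\},\qquad A_s=\{y\in Q:|X(y,s)|\ge p|X|\}.\tag{6}$$
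Thus $A_s$ consists of the points nearly covered by a fraction $p$ of the copies $(1-s)x+sP$.

**Lemma 4.** *If $0<s_0<1$ and $A_{s_0}=\emptyset$, then for some $s\in[s_0,1]$,*
$$\operatorname{vol}A_s\ge\frac{r s_0}{11R\,p\log(1/p)}\,s^n\operatorname{vol}P.\tag{7}$$

*Proof.* Use the parameter $a=(1-s)/s\in[0,a_0]$, where $a_0=(1-s_0)/s_0$. Put
$$u_a(z)=\frac1{|X|}\sum_{x\in X}p^{\operatorname{dist}(z-ax,P)/r},\qquad E_a=\{z:sz\in Q,\ 2p\le u_a(z)\le2ep\}.$$
We have $u_a(z)\le p+|X(sz,s)|/|X|$. Hence $sz\in A_s$ whenever $sz\in Q$ and $u_a(z)\ge2p$. In particular, $sE_a\subset A_s$.

Fix $x\in X$ and $y\in P$. Then $s(ax+y)\in Q$. The function $a\mapsto\log u_a(ax+y)$ is Lipschitz with constant $D=2R\log(1/p)/r$. It equals $0$ at $a=0$. At $a=a_0$ it is below $\log2p$, because $A_{s_0}$ is empty. Therefore $ax+y\in E_a$ for a set of parameters $a$ of length at least $1/D$.

Integrate over $y$, average over $x$, and use $|X|^{-1}\sum_x1_P(z-ax)\le u_a(z)$. This gives
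$$\frac{\operatorname{vol}P}{D}\le\int_0^{a_0}\!\!\int_{E_a}u_a(z)\,dz\,da\le2ep\int_0^{a_0}\operatorname{vol}E_a\,da.$$
Since $a_0<1/s_0$ and $4e<11$, some $a$ yields (7). □

## 3. Algorithms

Both algorithms evaluate a function $F$ with $|F-f|\le\sigma<\varepsilon/2$ on $Q$. For the randomized algorithm, $F$ is assumed measurable. Section 4 obtains $F$ from the oracle. Set
$$\kappa=\kappa_\sigma,\quad\chi=\sqrt{1+\kappa^2},\quad\Gamma=\frac{nLR}{\varepsilon-2\sigma},\quad\gamma=\frac{\varepsilon-2\sigma}{8n},\quad r=\frac\gamma L=\frac R{8\Gamma},$$
$$\tau=\varepsilon-2\sigma-4\gamma,\qquad b'=b+2\sigma+4\gamma,\qquad\kappa'=1+\frac{b'}\tau=\frac{\kappa}{1-1/(2n)}.$$
By (2),
$$\Gamma\ge2n(n+1)^3,\qquad\kappa'^{\,n}\le2\kappa^n,\qquad\kappa',\chi\le\Gamma,\qquad LR\le\tfrac2{13}\Gamma\tau.\tag{8}$$

Each algorithm is run once for every *level parameter*
$$l\in\gamma\mathbb Z\cap[F(0)-\sigma-LR,\ F(0)+\sigma+2\gamma].$$
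This makes $O(\Gamma)$ runs. A run works with the height $H=F-l-\sigma$ and looks for a point with $H\le\tau$. The final output is the evaluated point with the least value of $F$ over all runs.

**Algorithm 5** (randomized).

*Step 0 (initialization).* Set $w=\max\{H,\tau\}^{-n}$, $\delta=r/(4nR)$, $K=\lceil2\delta^{-1}\log\Gamma\rceil$, and $N=\lceil256K^2\kappa^nn\log\Gamma\rceil$. Draw $y$ uniformly from $Q$.

*Step 1 (stopping test).* Stop if $H(y)\le\tau$ or if Step 2 has been executed $N$ times.

*Step 2 (trial point).* With probability $1/2$, keep $y$ and return to Step 1. Otherwise, shift the cubic grid of side $r/\sqrt n$ uniformly at random. Draw $u$ uniformly from the intersection of $Q$ with the cell containing $y$.

*Step 3 (acceptance test).* Replace $y$ by $u$ with probability $\min\{1,w(u)/w(y)\}$. Return to Step 1.

**Algorithm 6** (deterministic).

*Step 0 (initialization).* Let $X\subset Q$ be an $r$-net of $Q$ with at most $(24\Gamma)^n$ points. Set $p=\chi^{-n}\Gamma^{-7}$ and $t_j=\tau e^{j/n}$ for $j\ge0$. Evaluate $F(0)$. Throughout the run, $P_j$ is the convex hull of the sets $B(y,r)\cap Q$ over the points $y$ evaluated in this run with $H(y)\le t_j$.

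*Step 1 (stopping test).* Stop if $P_0\ne\emptyset$ or $X=\emptyset$.

*Step 2 (level selection).* Choose $j$ to maximize $\operatorname{vol}P_j/t_j^n$. Put $P=P_j$, $t=t_j$, and $s_0=\tau/(t+b')$, and form the sets (6).

*Step 3 (trial point).*

(a) If $A_{s_0}\ne\emptyset$, take $s=s_0$ and any $y\in A_s$.

(b) Otherwise take $s$ from Lemma 4, and let $i$ be the least index with $t_i\ge s(t+b')$. If $P_i$ is empty, take any $y\in A_s$. If not, take $y\in A_s$ satisfying (5) for the body $P_i$.

*Step 4 (updating).* Evaluate $F(y)$ and update the sets $P_j$. If $H(y)>s(t+b')$, delete $X(y,s)$ from $X$. Return to Step 1.

Three comments explain the design.

(a) Algorithm 5 is a Metropolis walk. Random walks for nearly convex problems go back to [16]; see also [6]. The exponent $-n$ in $w$ is chosen to cancel the Jacobian of a contraction toward $x^*$.

(b) In Algorithm 6, $X$ holds the candidates for the minimizer, and the $P_j$ are inner models of convexified level sets. Each query refutes many candidates, enlarges a model, or ends the run.

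(c) The computations between queries in Algorithm 6 are expensive. We make no claim about its running time.

## 4. Complexity Analysis

We treat the two algorithms first and then construct the hard instances.

Call $l$ *correct* if $f^{\inf}+\gamma\le l\le f^{\inf}+2\gamma$. At least one run has a correct $l$.

**Lemma 7.** *Let $l$ be correct.*

(i) *If the run finds a point with $H\le\tau$, then the final output is an $\varepsilon$-solution.*

(ii) *Let $y$ lie within distance $2r$ of $\operatorname{conv}\{x\in Q:H(x)\le t\}$, and let $s\in[0,1]$. Then $H(u)\le s(t+b')$ for every $u\in Q$ within distance $r$ of $(1-s)x^*+sy$.*

*Proof.* We use $H\le f-l\le H+2\sigma$.

(i) The output also has $H\le\tau$. There, $f\le l+2\sigma+\tau\le f^{\inf}+\varepsilon-2\gamma$.

(ii) Translating a convex combination by a vector of norm at most $2r$ shows that $y\in\operatorname{conv}\{f\le l+t+2\sigma+2\gamma\}$. By Lemma 1(ii),
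$$f(u)\le\gamma+(1-s)f^{\inf}+s(l+t+2\sigma+2\gamma+b)\le l+s(t+b').\qquad□$$

**Lemma 8.** *A run of Algorithm 5 makes at most $\Gamma^C\kappa^n$ evaluations. If $l$ is correct, it finds a point with $H\le\tau$ with probability at least $9/10$.*

*Proof.* The count follows from the definition of $N$. For the second claim we use the path method for eigenvalue bounds [17].

Let $T=\{H\le\tau\}$ and $\psi=\max\{H,\tau\}$. Since $H\le2LR$, we have $\tau\le\psi\le\Gamma\tau$.

The density $q(x,u)$ of the trial point is symmetric and vanishes for $\|x-u\|>r$. Two points with $\|x-x'\|_1\le r/(2\sqrt n)$ share a cell with probability at least $1/2$. For such points, $\int\min\{q(x,u),q(x',u)\}\,du\ge1/2$.

Let $\varphi$ be bounded, measurable, and zero on $T$. Put
$$D(x)=\int(\varphi(x)-\varphi(u))^2q(x,u)\,du,$$
$$J(x)=\int(\varphi(x)-\varphi(u))^2\min\{w(x),w(u)\}\,q(x,u)\,du.$$
For $x,x'$ as above, the overlap of the two densities gives
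$$(\varphi(x)-\varphi(x'))^2\le4D(x)+4D(x').\tag{9}$$

For $y\in Q\setminus T$, let $s_k=e^{-k\delta}$ and $y_k=(1-s_k)x^*+s_ky$. Consecutive points are close enough for (9). Let $k(y)$ be the first $k$ with $\kappa's_k\psi(y)\le\tau$. Then $1\le k(y)\le K$.

Apply Lemma 7(ii) with $t=\psi(y)$. It gives $H(u)\le\kappa's_k\psi(y)$ on $B(y_k,r)\cap Q$. Hence $y_{k(y)}\in T$. For $k\le k(y)$ it also gives $\psi(u)\le e^\delta\kappa's_k\psi(y)$ on that set, and so $w(y)\le4\kappa^ns_k^nw(u)$. By (9) and the Cauchy–Schwarz inequality,
$$w(y)\varphi(y)^2\le8K\sum_{k=0}^{k(y)}w(y)D(y_k)\le32K\kappa^n\sum_{k=0}^Ks_k^nJ(y_k).$$
The map $y\mapsto y_k$ sends $Q$ into $Q$ and has Jacobian $s_k^n$. Integration yields
$$\int_Qw\varphi^2\le64K^2\kappa^n\int_QJ.\tag{10}$$

The transition operator $\Pi$ is self-adjoint on $L^2(w)$. It is positive semidefinite because the walk stays put with probability at least $1/2$. Moreover, $\langle\varphi,(I-\Pi)\varphi\rangle=\frac14\int_QJ$.

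By (10), the operator of the walk killed on $T$ has norm at most $1-(256K^2\kappa^n)^{-1}$. Since $\sup w/\inf w\le\Gamma^n$, the walk with uniform start avoids $T$ for $N$ steps with probability at most
$$\Gamma^{n/2}\exp\big(-N/(256K^2\kappa^n)\big)\le\Gamma^{-n/2}\le1/10.\qquad□$$

**Lemma 9.** *Every run of Algorithm 6 is well defined and stops after at most $\Gamma^C\chi^n$ evaluations. If $l$ is correct, it finds a point with $H\le\tau$.*

*Proof.* Each nonempty $P_j$ lies in $Q$ and contains a ball of radius $r/2$. Since $H(0)\le LR$, some level between $LR$ and $2LR$ has a nonempty model. The maximum in Step 2 is therefore positive and attained, and $t\le(2R/r)\,2LR=32\Gamma LR$. By (8),
$$1/s_0=(t+b')/\tau\le6\Gamma^2.\tag{11}$$

Consider Step 3(b). We have $rs_0/(11R)\ge\Gamma^{-4}$ and $\log(1/p)\le(n+7)\log\Gamma\le\Gamma^2$. Lemma 4 gives
$$\operatorname{vol}A_s\ge\Gamma\chi^ns^n\operatorname{vol}P.$$
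Since $s(t+b')\ge\tau$, we have $t_i\le e^{1/n}s(t+b')\le e^{1/n}\kappa'st$. The choice in Step 2 then implies
$$\operatorname{vol}P_i\le(t_i/t)^n\operatorname{vol}P\le2e\kappa^ns^n\operatorname{vol}P.$$
Thus $\operatorname{vol}A_s>(\chi/\kappa)^n\operatorname{vol}P_i$, and Lemma 3 supplies the required point.

We now count the iterations. If $H(y)>s(t+b')$, at least a fraction $p$ of $X$ is deleted. This happens at most $1+p^{-1}n\log(24\Gamma)$ times.

Otherwise, after Step 3(a) we have $H(y)\le\tau$, and the run stops. After Step 3(b), the point $y$ enters $P_i$. Either $P_i$ becomes nonempty, or its volume grows by a factor of at least $1+\omega$. For each $i$, this happens at most $1+n\log(16\Gamma)/\log(1+\omega)$ times. By (11), only $O(n\log\Gamma)$ indices $i$ occur. The total is at most $\Gamma^C\chi^n$.

Finally, let $l$ be correct, and let $\hat x$ be a point of the initial net within distance $r$ of $x^*$. If $\hat x\in X(y,s)$, then $y=(1-s)\hat x+sy'$ with $y'$ within distance $2r$ of $\operatorname{conv}\{H\le t\}$. Lemma 7(ii) gives $H(y)\le s(t+b')$. So $\hat x$ is never deleted, and the run must stop with $P_0\ne\emptyset$. □

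We turn to the hard instances. Let $\lambda_j(x)=x_j/R$ for $1\le j\le n$, and let $\lambda_0=1-\sum_{j\ge1}\lambda_j$. These are the barycentric coordinates of a simplex $S\subset Q$. Put
$$V(x)=\varepsilon-(\varepsilon+b)m^2\min_j\lambda_j(x),\qquad f^0=\max\{V,\varepsilon\}.$$
The convex function $f^0$ equals $\varepsilon$ on $S$ and grows linearly outside it. The *reference oracle* returns $f^0(x)-\eta$ and a fixed subgradient of $f^0$ at $x$.

Piecewise affine functions are semismooth [18], so (H4) holds for every selection of their Clarke subgradients. By (2), the Lipschitz constant of $V$ is less than $L$. Hence $f^0$ with the reference oracle is an instance.

For $z\in\Sigma$ with $\min_jz_j\ge m^{-2}$, define
$$h=\Big(1-\frac1{2n}\Big)(\varepsilon+b),\qquad c_z(x)=h\max_j\Big(1-\frac{\lambda_j(x)}{z_j}\Big),\qquad W_z=\{c_z\le\varepsilon\}.$$
The function $c_z$ is nonnegative and vanishes where $\lambda(x)=z$. Its sublevel sets are given by
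$$c_z(x)\le sh\iff\lambda(x)\ge(1-s)z.\tag{12}$$
Since $h\ge13\varepsilon/7$, the set $W_z$ lies in the interior of $S$.

The next lemma digs a well on $W_z$ and flattens it near finitely many points. Making a function locally uninformative near the queries of a deterministic method is a known device; compare [9]. Here it must be done without violating (H3).

**Lemma 10.** *Let $Y$ be a finite set on which $c_z>\max\{0,\varepsilon-2\eta\}$. There is a piecewise affine instance with $f^{\inf}=0$ and $g_x\in\partial f(x)$ for all $x$, such that:*

(i) *its oracle agrees with the reference oracle on $Y$, and $f=f^0$ on $Y\setminus W_z$;*

(ii) *if $Y$ is empty, both the function and the oracle agree with the reference instance outside $W_z$.*

*Proof.* Let $\nu=\max\{0,-\min_j\lambda_j\}$. Then $f^0+b=(\varepsilon+b)(1+m^2\nu)$. From $z_j\ge m^{-2}$ we get
$$c_z\le\Big(1-\frac1{2n}\Big)(f^0+b)\ \text{ on }\mathbb R^n,\qquad c_z-V\ge h-\varepsilon>0\ \text{ on }S.\tag{13}$$
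Since $f^0+b$ is positive and grows linearly, there is $\alpha\in(0,b/(2R)]$ such that
$$c_z(x)+\alpha\|x-q\|_\infty\le f^0(x)+b\qquad(x\in\mathbb R^n,\ q\in S).\tag{14}$$
By (2), we may also require $(\varepsilon+b)m^2\sqrt n/R+\alpha\le L$.

For $q\in Y\cap W_z$ and a small $\zeta>0$, put
$$d_q(x)=\max\{c_z(q)-\zeta,\ c_z(x)+\alpha\|x-q\|_\infty-2\zeta\},$$
$$c=\min\{c_z,\ \min_qd_q\},\qquad f=\max\{V,\min\{\varepsilon,c\}\}.$$
Then $c\ge c_z-2\zeta$, and $c=c_z$ outside the cubes $\|x-q\|_\infty\le2\zeta/\alpha$. Choose $\zeta$ so small that:

- the cubes are disjoint, lie in $S$, and contain no point of $Y$ other than their centers;
- $\zeta<\min\{b/4,\ h-\varepsilon\}$;
- $c_z(q)-\zeta>\max\{0,\varepsilon-2\eta\}$ for each $q$.

The function $f$ is $L$-Lipschitz and nonnegative, and it vanishes where $\lambda(x)=z$. By (13), it equals the constant $c_z(q)-\zeta$ near each $q\in Y\cap W_z$.

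We claim that every affine piece of $f$ is at most $f+b$ on all of $\mathbb R^n$. The pieces of $V$ lie below $f$. The constant pieces are at most $\varepsilon\le b$. Every other piece lies below $c_z+\alpha\|\cdot-q\|_\infty$ for some $q\in S$. Where $c\ge\varepsilon$, we have $f=f^0$, and (14) applies. Where $c<\varepsilon$, we are in $S$ and $f\ge c_z-2\zeta$, so the piece is at most $f+2\zeta+\alpha R\le f+b$. This proves the claim.

A linearization of $f$ formed with a Clarke subgradient is a convex combination of affine pieces. It is therefore also at most $f+b$.

At $q\in Y\cap W_z$, let the oracle return $(\varepsilon-\eta,0)$, which is the reference answer. This satisfies (H2), because $\varepsilon-2\eta<f(q)<\varepsilon$ and $f$ is constant near $q$. It satisfies (H3), because $\varepsilon-\eta\le\beta$.

At every other $x$, return $f(x)-\eta$ and a Clarke subgradient, using the reference subgradient wherever $f=f^0$ near $x$. The claim gives (H3). Semismoothness gives (H4), and (i) and (ii) hold by construction. □

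**Remark 11.** For these instances, $\{x:f_x\le f_{x_0}\}=S$ is compact when $x_0=0$. Adding a constant makes $f$ positive. The lower bounds therefore hold under all the standing assumptions of [3], with zero subgradient error.

**Theorem 12.** *Under (H1)–(H4) and (2),*
$$\frac1{C\sqrt n}\Big(1+\frac{\eta+\beta}\varepsilon\Big)^n-1\ \le\ N_{\rm ran}\ \le\ \Big(\frac{LR}\varepsilon\Big)^C\Big(1+\frac{\eta+\beta}\varepsilon\Big)^n.\tag{15}$$

*Proof.* For the lower bound, draw $z$ from Lemma 2 with $s=\varepsilon/h$, so that $s^n\le2\kappa_0^{-n}$. Use the instance of Lemma 10 with $Y=\emptyset$.

Fix the random choices of a method that makes at most $N$ calls, and run it on the reference oracle. Its queries and its output form at most $N+1$ points that do not depend on $z$. If all of them miss $W_z$, the method behaves identically on the hard instance, and its output has $f\ge\varepsilon$.

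By (3) and (12), the success probability, averaged over $z$ and the random choices, is at most $10^4(N+1)\sqrt m\,\kappa_0^{-n}$. This must be at least $2/3$.

For the upper bound, we remove the value errors by sampling subgradients along segments, an idea used for stationarity in [19]. Let $\sigma=\varepsilon/(4n)$. Take a $\sigma/(2L)$-net of $Q$ with at most $(6LR/\sigma)^n$ points. Let $\hat y$ be the net point nearest to $y$, with ties broken in a fixed order. Draw $U_1,\dots,U_M$ independently and uniformly from $[0,1]$, once and for all, and set
$$F(y)=\frac1M\sum_{k=1}^M\langle g_{U_k\hat y},\hat y\rangle.$$

Each term has absolute value at most $LR$. By Lemma 1(i), its mean is $f(\hat y)-f(0)$. Hoeffding's inequality and a union bound show that $M=O(n(LR/\sigma)^2\log(LR/\sigma))$ gives
$$|F-(f-f(0))|\le\sigma\quad\text{on }Q$$
with probability at least $9/10$.

Subtracting $f(0)$ does not affect Lemma 1(ii), so Lemmas 7 and 8 apply. The overall success probability is at least $0.81$. Each evaluation of $F$ costs $M$ calls. Finally, $\kappa_\sigma^n\le2\kappa_0^n$ and $n\le LR/\varepsilon$, which gives (15). □

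**Theorem 13.** *Assume (H1)–(H4) and (2).*

(i) *If $\varepsilon\le2\eta$, no deterministic method stops with an $\varepsilon$-solution on every instance, even without a bound on the number of calls.*

(ii) *If $\varepsilon>2\eta$, then with $\kappa_\eta=(\varepsilon+\eta+\beta)/(\varepsilon-2\eta)$,*
$$\frac{\kappa_\eta^n}{C\sqrt n}\ \le\ N_{\rm det}\ \le\ \Big(\frac{LR}{\varepsilon-2\eta}\Big)^C(1+\kappa_\eta^2)^{n/2}.\tag{16}$$

*Proof.* The upper bound follows from Lemmas 7 and 9 with $F(x)=f_x$ and $\sigma=\eta$.

For the other claims, suppose that a method stops on the reference instance after $N$ calls, with output $x^\circ$. Choose $i$ with $\lambda_i(x^\circ)\le1/m$. Every $z$ produced by Lemma 2 for this index satisfies
$$c_z(x^\circ)\ge2h/3>\varepsilon.$$
If $5000N\sqrt m\,s^n<1$, then (3) and (12) provide such a $z$ with $c_z>sh$ at all $N$ queries.

In case (i), take $s>0$ small enough for this inequality. In case (ii), take $s=(\varepsilon-2\eta)/h$. Then $s^n\le2\kappa_\eta^{-n}$, so the inequality holds whenever $N<\kappa_\eta^n/(10^4\sqrt m)$.

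In both cases Lemma 10 applies, with $Y$ consisting of the queries and $x^\circ$. On the resulting instance, the method receives the reference answers and returns $x^\circ$. But $f(x^\circ)=f^0(x^\circ)\ge\varepsilon$ and $f^{\inf}=0$, so it fails. □

## 5. Conclusions

The error level $\eta+\beta$ in the gap test of [3] is the exact limit of polynomial complexity under (H1)–(H4). Fix $\eta,\beta,\varepsilon$, and let $LR\ge2(n+1)^3(\eta+\beta)$ grow subexponentially in $n$. Then $N_{\rm ran}$ is subexponential for $\varepsilon>\eta+\beta$, while
$$\lim_{n\to\infty}N_{\rm ran}^{1/n}=1+\frac{\eta+\beta}{\varepsilon}\ge2\qquad\text{for }\varepsilon\le\eta+\beta.$$

In this regime, the randomized base depends on the two errors only through their sum. Any positive value error makes deterministic methods exponentially slower than randomized ones. When $\beta\le\eta$, deterministic methods cannot pass the level $\eta+\beta$ at all. For $2\eta<\varepsilon\le\eta+\beta$, their base lies between $\kappa_\eta$ and $\sqrt{1+\kappa_\eta^2}<\kappa_\eta+1/(2\kappa_\eta)$. Its exact value remains open.
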